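# The Depth of Optimal Triple-Operation Algorithms for All Shortest Paths on a Complete Network

Claude

*Autonomous unpublished manuscript*

## *Abstract*

All-shortest-path algorithms for a complete $n$-node network are considered in which triple-operations, fixed in advance, are performed in $d$ parallel rounds. Such an algorithm needs $n(n-1)(n-2)$ operations and is called optimal if it has no more. It is shown that every optimal algorithm needs more than $n^{\varepsilon}$ rounds, for an absolute constant $\varepsilon>0$ and all large $n$. More generally, for $C_0\log n\le d\le n^{\varepsilon}$, the least number of additional operations which makes $d$ rounds possible lies between constant multiples of $n^3(\log n/d)^{C}$ and $n^3(\log n/d)^{2}$, where $C_0$ and $C$ are absolute constants. In particular, $(1+o(1))n^3$ operations suffice if and only if $d/\log n\to\infty$. The lower bounds are extended to the additions in any $(\min,+)$ circuit which is correct for all real spans without negative closed paths. The best exponents are not determined.

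## 1. *Introduction*

Nakamori and Iri [1] studied the all-shortest-path algorithms composed of triple-operations $D_{ij}:=\min(D_{ij},D_{ik}+D_{kj})$. They proved that on a complete network each of the $n(n-1)(n-2)$ triple-operations is indispensable. The Warshall-Floyd algorithm [2] is therefore optimal, and their commutation rules yield many other optimal orders of the same operations.

Operations which commute can be performed simultaneously. The Warshall-Floyd algorithm then takes $n$ rounds, whereas repeated squaring takes about $\log n$ rounds but repeats every operation in each of them. We ask whether some optimal order, perhaps quite unlike the known ones, can be performed in few rounds, and if not, how many additional operations are needed.

Let $X(n,d)$ be the least number of operations beyond $n(n-1)(n-2)$ in a valid algorithm of $d$ rounds. We prove that there are positive absolute constants for which

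$$c\,n^3\Big(\frac{\log n}{d}\Big)^{C}\le X(n,d)\le c'n^3\Big(\frac{\log n}{d}\Big)^{2}\qquad(C_0\log n\le d\le n^{\varepsilon},\ n\text{ large}).\tag{1.1}$$

Thus every optimal algorithm needs polynomially many rounds. With $O(\log n)$ rounds a constant fraction of additional operations is unavoidable, and this fraction vanishes as soon as $d/\log n\to\infty$.

We know of no earlier lower bound on the number of rounds of an arbitrary optimal algorithm, other than the trivial $\log(n-1)$. The cubic bounds of Kerr [3] and of [1] count operations only, as do the bounds for fixed relaxation sequences in the single-source problem [4], [5]. Solomonik, Carson, Knight and Demmel [6] bound the synchronization cost of a given dependency graph, such as that of Gaussian elimination, whereas here all valid dependency graphs must be treated. The closest result in form is Snir's trade-off between size and depth for prefix circuits [7]. As for upper bounds, repeated squaring gives shallow circuits of size $O(n^3\log n)$ (see, e.g., [8]). The more economical parallel methods [9], [10], [11] make choices depending on the data, and lie outside our class.

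In §2, parallel algorithms are defined. In §3, it is shown that an optimal algorithm cannot treat groups of nodes separately and then merge them through more than a bounded number of levels. In §4, such a hierarchy is extracted from any shallow algorithm with few repetitions. This gives the lower bound, which is then extended to circuits. In §5, the upper bound is proved.

## 2. *Parallel Algorithms*

We use the terminology of [1]. The network is complete and has $n\ge3$ nodes. A *distance matrix* $D$ assigns a real *span* $D_{ij}$ to each arc $(i,j)$, no closed path having negative span, and $D^\infty$ is the matrix of shortest distances. The *length* of a path is its number of arcs. A path is *elementary* if no node is repeated. Logarithms are to base 2.

For distinct nodes $i,k,j$, we write $\langle ikj\rangle$ for the operation $D_{ij}:=\min(D_{ij},D_{ik}+D_{kj})$ and call $k$ its *pivot*.

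An *algorithm of depth* $d$ is a sequence $R_1,\dots,R_d$ of possibly empty sets of operations, called *rounds*. All the operations of a round read the matrix as it stood before the round. Each entry is then replaced by the minimum of itself and all the sums offered to it. The *complexity* is $\sum_s|R_s|$, and the *excess* is the complexity minus $n(n-1)(n-2)$. The algorithm is *valid* if it transforms every $D$ into $D^\infty$.

A path of length 1 is *built* from round 0 on. A path $(v_0,\dots,v_r)$ with $r\ge2$ is *built by round* $s$ if, for some $0<i<r$ and $s'\le s$, the operation $\langle v_0v_iv_r\rangle$ lies in $R_{s'}$ and both $(v_0,\dots,v_i)$ and $(v_i,\dots,v_r)$ are built by round $s'-1$. We call $\langle v_0v_iv_r\rangle$ the *last operation* of this construction.

The criterion of [1, Theorem 2] carries over to rounds.

*Theorem 1. An algorithm is valid if and only if it builds every elementary path.*

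*Proof:* By induction, the $(i,j)$-entry after round $s$ is the least span of a path from $i$ to $j$ built by that round. Some shortest path is elementary, so the condition is sufficient. Conversely, give span 0 to the arcs of an elementary path and span 1 to all other arcs. No other path with the same ends has span 0. ■

We shall use the following consequences freely.

- The construction of a path of length at least 2 uses an operation on three consecutive nodes of the path.
- One round at most doubles the length of the longest built subpath of a given path. Hence a valid algorithm has $d\ge\log(n-1)$.
- The restriction of a valid algorithm to a subset of the nodes is valid.
- A valid algorithm contains every operation.

A valid algorithm of excess 0 is *optimal*. In such an algorithm $\langle ikj\rangle$ occurs in exactly one round, denoted by $t(ikj)$. Every elementary path $(a,b,c,e)$ then satisfies

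$$t(abc)<t(ace)\quad\text{or}\quad t(bce)<t(abe).\tag{2.1}$$

We call the path *forward* if the first inequality holds and *backward* if the second holds.

*Remark 1.* Suppose a valid sequential algorithm is a product of $d$ factors, each consisting of pairwise commuting triple-operations. In the construction of an elementary path, an operation never commutes with the one that uses its result [1, Table 1]. The factors therefore form a valid algorithm of depth $d$.

## 3. *The Structure of Optimal Algorithms*

Throughout this section an optimal algorithm is fixed. Its depth plays no role.

3.1. *Exhausted sets.* A set $W$ of nodes is *exhausted at round* $s$ if there are distinct nodes $x,y\notin W$ with $t(xzy)\le s$ for all $z\in W$. Every elementary path from $x$ to $y$ with its intermediate nodes in $W$ is then built by round $s$, since no last operation for it is available afterwards. Subsets of an exhausted set are exhausted.

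*Theorem 2. Let $A$ and $B$ be disjoint sets of four nodes each, with $A\cup B$ exhausted at round $s$. Then $t(ikj)\le s$ for some $i,j$ in one of these sets and $k$ in the other.*

*Proof:* Suppose not, and let $x,y$ be as in the definition. Arrange $A\cup B$ in two disjoint cycles of length 4, each alternating between $A$ and $B$. A quantity cannot increase strictly all the way round a cycle. Hence there are consecutive nodes $u_1,u_2,u_3$ on the first cycle and $v_1,v_2,v_3$ on the second such that

$$t(xu_1u_2)\ge t(xu_2u_3),\qquad t(v_2v_3y)\ge t(v_1v_2y).$$

Form an alternating path $(w_1,\dots,w_m)$ from $u_1,u_2,u_3,v_1,v_2,v_3$, inserting the fourth node of the first cycle in the middle if necessary. By our supposition, none of its subpaths of length at least 2 is built by round $s$.

The path $(x,w_1,\dots,w_m,y)$ is built by round $s$, say with last operation $\langle xw_iy\rangle$. Its part from $x$ to $w_i$ must have been built by appending one node at a time, so the first inequality gives $i\le2$. Likewise the second gives $i\ge m-1$. This is impossible since $m\ge6$. ■

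3.2. *Nests.* Our trees are rooted, every internal vertex has a left and a right child, and the leaves are distinct nodes of the network. The *top* of a set of leaves is its lowest common ancestor, and the top of an operation is that of its three nodes. A set of leaves, together with the tops of its subsets, forms an *induced tree*.

A leaf is *outside* a set of leaves if it is not a descendant of the top of that set. An operation $\langle ikj\rangle$ is a *bridge* if $k$ is outside $\{i,j\}$.

A *nest of height* $h$ is a complete binary tree with $2^h$ leaves and an integer label $s(\mu)$ on each internal vertex $\mu$, such that:

- (N1) the leaves below $\mu$ form a set exhausted at round $s(\mu)$;
- (N2) every bridge whose top is a proper ancestor of $\mu$ occurs after round $s(\mu)$.

Informally, at every level the two halves are exhausted separately before any bridge joins them. An induced complete binary tree of a nest is again a nest.

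An operation on leaves is *early* if its round is at most the label of its top. An operation which precedes an early one with the same top is itself early. Moreover, if $\langle ijk\rangle$ is early and $b$ is outside $\{i,j,k\}$, then

$$t(ijb)<t(ibk)\quad\text{and}\quad t(bjk)<t(ibk).\tag{3.1}$$

Indeed, by (N2) the bridges $\langle jbk\rangle$ and $\langle ibj\rangle$ occur after $\langle ijk\rangle$. Hence $(i,j,b,k)$ is not backward and $(i,b,j,k)$ is not forward, and (3.1) follows from (2.1).

3.3. *Homogeneous nests.* Two sets of leaves have the same *shape* if their induced trees are isomorphic, left and right being preserved. We use the Ramsey theorem for binary trees of Bodirsky and Piguet [12] (see also Milliken [13]). Applied once for each shape, it gives the following statement.

> For all $h,k,q$ there is an $H$ with this property. If the sets of at most $k$ leaves of the complete binary tree of height $H$ are coloured with $q$ colours, then there is an induced complete binary tree of height $h$ in which the colour of such a set depends only on its shape.

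In a nest, name the members of each set of three or four leaves by their positions from left to right. Colour the set by recording which operations on it are early, and which of $<,=,>$ holds between the rounds of any two operations on it. The number of colours is an absolute constant. We call the nest *homogeneous* if the colour depends only on the shape. Hence we have

*Theorem 3. There is an absolute constant $H$ such that every nest of height $H$ contains a homogeneous nest of height 4.*

3.4. *The height of a nest.* The next theorem is the main step of the paper.

*Theorem 4. An optimal algorithm has no nest of height $H$.*

*Proof:* Otherwise take a homogeneous nest of height 4. Its two *halves* are the subtrees at the root. For leaves $u,v$ in the same half, write $u\prec v$ if $u$ is the nearer to the other half in the left-to-right order.

Among any three leaves exactly one, $z$, is outside the other two. It is the leftmost or the rightmost, and we call this the *side* of the three leaves. Let $q$ be the middle leaf and $p$ the remaining one. We call the bridge $\langle pzq\rangle$ *inward* and the bridge $\langle qzp\rangle$ *outward*. By homogeneity, whether an arrangement of $p,q,z$ is early depends only on the side. A side is *good* if its inward bridges are early.

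Replacing $t(ikj)$ by $t(jki)$ throughout gives another optimal algorithm with the same homogeneous nest. This *reversal* interchanges inward and outward bridges.

(i) *On a good side, the four operations beginning with $p$ or $z$ are early.*

Take leaves $v_0,v_1,v_2,v_3$ running toward that side, with $v_2$ outside $\{v_0,v_1\}$ and $v_3$ outside $\{v_0,v_1,v_2\}$. For $i<j<k$ the leaves $v_i,v_j,v_k$ play the parts of $p,q,z$. Apply (3.1) to $\langle v_0v_2v_1\rangle$ and $v_3$. It shows that $\langle v_0v_2v_3\rangle$ and $\langle v_3v_2v_1\rangle$ precede the early bridge $\langle v_0v_3v_1\rangle$, which has the same top. Hence $\langle pqz\rangle$ and $\langle zqp\rangle$ are early.

In particular $\langle v_0v_1v_2\rangle$ is early, and (3.1) gives $t(v_3v_1v_2)<t(v_0v_3v_2)$. Hence $\langle zpq\rangle$ is early too.

(ii) *If some side is good, then*

$$t(ijb)<t(ibj)\quad\text{whenever }b\text{ is outside }\{i,j\}.\tag{3.2}$$

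By homogeneity it suffices to find one instance for each left-right order of $i,j$ and each side of $b$. Take $p,q,z$ of a good side in either half, and $b$ in the other half. Let $i$ be $p$ or $z$. The remaining two leaves lie in the same direction from $i$, and the two choices of $i$ give the two directions. Name these leaves $j,j'$ so that $t(ibj')\le t(ibj)$. By (i) and (3.1), $t(ijb)<t(ibj')\le t(ibj)$.

(iii) *There cannot be both an early inward bridge and an early outward bridge.*

Suppose there are. Then (3.2) holds, and by reversal so does $t(bij)<t(ibj)$. Take $a,a'$ in the left half and $b,b'$ in the right half. We obtain

$$\begin{aligned}(a,b,a',b')\text{ forward}&\ \Longrightarrow\ t(aba')<t(ab'a'),\\ (a,b,a',b')\text{ backward}&\ \Longrightarrow\ t(ba'b')<t(bab').\end{aligned}\tag{3.3}$$

Thus two such paths which differ by interchanging $b,b'$ are not both forward, and two which differ by interchanging $a,a'$ are not both backward. Name $a,a'$ so that $(a,b,a',b')$ is forward. Then $(a,b',a',b)$ is backward, and so $(a',b',a,b)$ is forward.

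Now take $p,q,z$ in the left half with $\langle qzp\rangle$ early. By the reversal of (i), $\langle qpz\rangle$ is early as well. Since $q$ lies between $p$ and $z$, we may rename these two leaves $j,j'$ so that $(q,j)$ is ordered like $(a,a')$ and $(q,j')$ like $(a',a)$. By homogeneity, $(q,b,j,b')$ and $(q,b',j',b)$ are forward. Together with (3.1), this gives the contradiction

$$t(qbj)<t(qjb')<t(qb'j')<t(qj'b)<t(qbj).$$

By (N1) and Theorem 2, applied to the two halves, some bridge is early. In view of (iii) and reversal, we assume from now on that *some side is good and no outward bridge is early*. In particular (3.2) holds, and with it the first line of (3.3), for either choice of the halves.

(iv) *Both sides are good. If $a\prec y\prec x$ lie in one half, $a$ is outside $\{x,y\}$, and $b'\prec b$ lie in the other half, then*

$$t(bab')<\max\{t(xby),\,t(xb'y)\}.\tag{3.4}$$

First take such $x,y,a$ whose side is good. Then $\langle xay\rangle$, $\langle xby\rangle$ and $\langle xb'y\rangle$ are early for any two leaves $b,b'$ in the other half. For the moment, name these two leaves so that $t(xba)\ge t(xb'a)$. Consider the last operation of the path $(x,b,a,b',y)$.

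- It is not $\langle xay\rangle$, because $\langle xba\rangle$ occurs later by (N2).
- If it is $\langle xb'y\rangle$, then $(x,b,a,b')$ has been built before. This path is not forward, by (3.3) and our naming. Its construction therefore uses $\langle bab'\rangle$.
- If it is $\langle xby\rangle$, then $(b,a,b',y)$ has been built before. The outward bridge $\langle ab'y\rangle$ is not early, so it does not precede $\langle xby\rangle$. Again the construction uses $\langle bab'\rangle$.

This proves the inequality in (3.4) and shows that the bridge $\langle bab'\rangle$ is early. It must then be inward, which means that $b'\prec b$. Its side is opposite to that of $x,y,a$. So both sides are good, and the argument applies in either half.

(v) *If $u\prec v$ lie in one half and $c_1\prec c_2\prec c_3$ in the other, then*

$$t(c_2vc_1)<t(c_3uc_1).\tag{3.5}$$

By (i) and (iv), every operation which does not begin with its middle leaf is early. Thus $\langle uc_1c_2\rangle$ is early, while the outward bridge $\langle c_1vc_2\rangle$, which has the same top, is not. Hence $(u,c_1,v,c_2)$ is not backward, and so it is forward. By the first line of (3.3), $(u,c_2,v,c_1)$ is not forward, and so $t(c_2vc_1)<t(uc_2c_1)$. Finally $\langle c_3c_2c_1\rangle$ is early, and (3.1) gives $t(uc_2c_1)<t(c_3uc_1)$.

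(vi) *The contradiction.*

Take $a_1\prec a_2\prec a_3\prec a_4$ in one half, with $a_1$ outside the other three. Take $b_1\prec b_2\prec b_3\prec b_4$ likewise in the other half. By (3.4) and (3.5),

$$t(b_4a_1b_2)<\max\{t(a_3b_4a_2),\,t(a_3b_2a_2)\}<t(a_4b_1a_2).$$

Interchanging the halves gives the opposite inequality. ■

## 4. *Lower Bounds for Shallow Algorithms*

4.1. *Construction of nests.* Let $L$ be a positive integer. An optimal algorithm has *lag* $L$ if, whenever a set of three nodes is exhausted at round $s$, one of the six operations on these nodes occurs by round $s-L$.

In such an algorithm exhausted sets grow slowly. Let $W$ be exhausted at round $s$, with $w=|W|\ge8M$ and $M\ge1$. At least $\binom w3$ operations within $W$ occur by round $s-L$. Some ordered pair in $W$ has therefore received at least $(w-2)/6\ge M$ pivots from $W$ by then. Thus

$$W\text{ contains a set of }M\text{ nodes exhausted at round }s-L.\tag{4.1}$$

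*Theorem 5. There is an absolute constant $C_1\ge3$ such that an optimal algorithm of depth $d$ and lag $L$ has at most $C_1\lceil d/L\rceil^{H}$ nodes.*

*Proof:* Put $K=\lceil d/L\rceil$, $M_1=2$ and $M_{h+1}=18\cdot8^hKM_h$. We prove the following by induction on $h$, for all $1\le r\le K$:

*A set $W$ of at least $M_h$ nodes which is exhausted at round $rL$ contains a nest of height $h$ with all labels at most $rL$.*

For $h=1$ take any two nodes and the label $rL$. Now let $|W|\ge M_{h+1}$ and $W_0=W$. For $i=1,\dots,r$, remove from $W_{i-1}$ a maximal family $\mathcal F_i$ of disjoint nests of height $h$ with labels at most $iL$, and call the remainder $W_i$.

By the induction hypothesis, $W_i$ contains no set of $M_h$ nodes exhausted at round $iL$. This is trivially true for $i=0$ as well. In particular $|W_r|<M_h$. Hence some $\mathcal F_i$ has $q$ members, where

$$q\ge\frac{M_{h+1}-M_h}{2^hK}\ge17\cdot4^hM_h .$$

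By (4.1), every ordered pair $(x,y)$ has fewer than $8M_h$ pivots $z\in W_{i-1}$ with $t(xzy)\le iL$. Say that a member $A$ of $\mathcal F_i$ *touches* another member $B$ if $t(xzy)\le iL$ for some leaves $x,y$ of $A$ and $z$ of $B$. Each member touches fewer than $8\cdot4^hM_h\le(q-1)/2$ others. So there are two members neither of which touches the other.

Join them under a new root with label $rL$. Condition (N1) holds there because $W$ is exhausted at round $rL$. Condition (N2) holds because all the new bridges occur after round $iL$. This completes the induction.

The set of all nodes but two is exhausted at round $KL$. By Theorem 4 it has fewer than $M_H$ elements, and $M_H$ is an absolute constant times $K^{H-1}$. ■

4.2. *The excess of a shallow algorithm.* We next show that a shallow algorithm of small excess, restricted to a random set of nodes, becomes an optimal algorithm whose lag is of order $\log n$. Put $\varepsilon=1/(20H)$ and $C=3H$.

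*Theorem 6. There is an absolute constant $c>0$ such that, for all large $n$, every valid algorithm on $n$ nodes of depth $d\le n^{\varepsilon}$ has excess at least $c\,n^3(\log n/d)^{C}$.*

*Proof:* Let $X$ be the excess, and put $L=\lfloor\frac1{10}\log n\rfloor$. In this proof $t(ikj)$ denotes the last round containing $\langle ikj\rangle$.

Let $x,y$ be distinct nodes and $S$ a set of three other nodes. Call $s=\max_{z\in S}t(xzy)$ the *time* of $(x,y,S)$. Call $(x,y,S)$ *bad* if no operation within $S$ occurs in any round up to $s-L$.

Fix $x,y,s$, and put $m=2^L(2d+2)$. We claim that at most $mn^2$ sets $S$ make $(x,y,S)$ bad with time $s$.

Suppose there are more. As long as some pair of nodes lies in at least one and at most $m$ of the remaining sets, delete these sets. Fewer than $mn^2$ sets are deleted in all. In the nonempty family which remains, every pair lying in a set lies in more than $m$ sets. We can therefore choose distinct nodes $w_1,\dots,w_m$, one after another, so that any three consecutive ones form a set of the family.

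The path $P=(x,w_1,\dots,w_m,y)$ is built by round $s$, since no $\langle xw_iy\rangle$ occurs later. Up to round $s_0=\max(s-L,0)$, no subpath of $(w_1,\dots,w_m)$ of length at least 2 is built. Until then, a proper initial or final part of $P$ can grow by only one node in a round. Thus every subpath of $P$ built by round $s_0$ has length at most $2d+2$, and every subpath built by round $s$ has length at most $2^L(2d+2)=m$. As $P$ has length $m+1$, the claim follows.

Since $d\le n^{1/10}$ and $m\le4n^{1/5}$, there are at most $n^2\cdot d\cdot mn^2\le4n^{4.3}$ bad triples $(x,y,S)$. Put

$$N=\big\lfloor C_1\lceil d/L\rceil^{H}\big\rfloor+1 .$$

For large $n$ we have $N\le n^{1/10}$. Choose a set of $N$ nodes uniformly at random. The expected number of bad triples within it is at most $4n^{4.3}(N/n)^5<\frac12$. The expected number of repeated operations within it is at most $X(N/n)^3$.

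If the latter bound were less than $\frac12$, some set of $N$ nodes would contain neither. The restriction to this set would be optimal with lag $L$, contrary to Theorem 5. Hence $X\ge\frac12(n/N)^3$. Finally $d\ge\log(n-1)\ge L$, so that $N=O((d/\log n)^H)$. ■

The bound is positive, and so we have

*Theorem 7. For all large $n$, every optimal algorithm for the complete $n$-node network has depth greater than $n^{\varepsilon}$.*

4.3. *Circuits.* A $(\min,+)$ *circuit* is an acyclic circuit whose inputs are the $D_{ij}$ with $i\ne j$, and whose gates are binary additions and minima of any number of arguments. It has no constants. Its *depth* is the greatest number of additions on a directed path. It is *valid* if it outputs the off-diagonal entries of $D^\infty$ for every distance matrix, negative spans being allowed. Every algorithm of §2 gives such a circuit, with one addition for each operation.

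*Theorem 8. There is an absolute constant $c_1>0$ such that, for all large $n$, every valid $(\min,+)$ circuit of depth $d\le n^{\varepsilon/6}$ has at least*

$$n(n-1)(n-2)+c_1n^3(\log n/d)^{C}$$

*additions.*

*Proof:* Discard the gates which lead to no output. Each gate computes the least span of a family of nonempty multisets of arcs, its *terms*. A minimum gate unites the families of its arguments, and an addition gate forms all sums of one term from each argument.

Let $e_i$ denote the unit vector of node $i$. The *boundary* of a term is the sum of $e_i-e_j$ over its arcs $(i,j)$. For any real vector $\pi$, the matrix $D_{ij}=\pi_i-\pi_j$ satisfies $D^\infty=D$. The boundary $\beta$ of a term of the output $(i,j)$ therefore satisfies $\beta\cdot\pi\ge\pi_i-\pi_j$ for all $\pi$, whence $\beta=e_i-e_j$. Adding a suitable fixed multiset turns all the terms of a given gate into terms of one output. So all the terms of a gate have the same boundary.

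The spans used in Theorem 1 show that, for each elementary path $P$, the corresponding output has a term using only arcs of $P$. Its boundary forces this term to be $P$ itself.

The *support* of an addition gate is the set of nodes at which the boundary of either argument is nonzero. The gate is *wide* if its support has at least four nodes. It has *type* $\langle ikj\rangle$ if the boundaries of its arguments are $e_i-e_k$ and $e_k-e_j$, with $i,k,j$ distinct.

An addition used in forming $P$ joins two disjoint nonempty sets of arcs of $P$. The boundary of such a set is nonzero exactly at the ends of its maximal subpaths. Hence the support of the gate lies on $P$, and either the gate is wide, or it joins two adjacent subpaths and has a type. Taking $P$ of length 2, we see that every type occurs.

Select one gate of each type, and let $X$ be the number of other additions. We may assume $X\le n^3$. Choose a random set of $m=\lfloor n^{1/5}\rfloor$ nodes. The expected number of wide gates supported in it is at most $n^3(m/n)^4=o(1)$. The expected number of unselected gates with a type supported in it is at most $X(m/n)^3$. So some set of $m$ nodes supports no wide gate and at most $2X(m/n)^3$ unselected gates with a type.

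For each gate with a type supported in this set, put its operation in the round given by the greatest number of additions on a directed path ending at the gate. The resulting algorithm builds every elementary path on the set and has depth at most $d\le m^{\varepsilon}$. Theorem 6 gives $2X(m/n)^3\ge c\,m^3(\log m/d)^C$, and the assertion follows. ■

## 5. *Shallow Algorithms of Small Excess*

5.1. *Elimination by blocks.* We use the classical block form of the Warshall-Floyd method (cf. [14, Ch. 5]). Partition the nodes into blocks, and let an algorithm $\sigma_B$ be given on each block $B$. Treat the blocks one after another as follows.

1. Perform $\sigma_B$.
2. In one round, perform all $\langle xkj\rangle$ and $\langle jkx\rangle$ with $j,k\in B$ and $x\notin B$.
3. In one round, perform all $\langle xky\rangle$ with $k\in B$ and $x,y\notin B$.

Every operation not contained in a single block occurs exactly once.

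*Theorem 9. If each $\sigma_B$ builds all elementary paths of length at most $\ell$ in $B$, then the block algorithm builds all elementary paths of length at most $\ell$.*

*Proof:* We show that, after a block $B$ is treated, every such path $P$ is built whose intermediate nodes lie in the blocks treated so far. By induction we may suppose that $P$ has an intermediate node in $B$, and that the pieces into which the nodes of $B$ cut $P$ are already built.

Let $x,y$ be the ends of $P$, and let $u,v$ be its first and last nodes in $B$. If $u\ne v$, step 1 builds the part from $u$ to $v$, since the nodes of $P$ in $B$ form an elementary path of length at most $\ell$. If $x,y\in B$, this part is $P$. If just one of $x,y$ lies in $B$, step 2 completes $P$. Otherwise the part from $x$ to $v$ is built by the end of step 2, and step 3 completes $P$. ■

5.2. *Logarithmic depth with cubic complexity.* Long paths can be treated with few pivots, an idea which goes back to Ullman and Yannakakis [15] and is also used in [10]. Our operations must serve all paths at once, so we use a sparse graph of pairs in place of a set of pivots.

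*Theorem 10. There is a valid algorithm on $n$ nodes of depth $O(\log n)$ and complexity $O(n^3)$.*

*Proof:* We may suppose $n$ large. Put $\lambda=\lceil\log n\rceil$ and $g=4\lambda^2$. There is an undirected graph $G$ on the nodes, with at most $n^2/\lambda$ edges, in which any two disjoint sets of $g$ nodes are joined by an edge. Indeed, choose each edge independently with probability $1/\lambda$. The first property fails with probability less than $\frac12$, and the second with probability at most $n^{2g}e^{-g^2/\lambda}\le e^{-2g\lambda}$.

The algorithm has three stages.

(a) Put $b=\lceil\log4g\rceil$. Apply Theorem 9 with $b$ nearly equal blocks, each $\sigma_B$ consisting of $b$ rounds of all the operations in $B$. This builds all elementary paths of length at most $4g$. The depth is $b(b+2)=O(\log n)$, and the complexity is at most $n^3+b^2\lceil n/b\rceil^3=O(n^3)$.

(b) Let $R$ be the set of operations whose three nodes include an edge of $G$. Perform $R$ in each of $4\lambda$ rounds. Since $|R|\le6n^3/\lambda$, the complexity is at most $24n^3$.

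Suppose that all elementary paths of length at most $\ell$ whose ends are adjacent in $G$ have been built, where $\ell\ge4g$. We claim that two more rounds raise $\ell$ to $3\ell/2$. Let $(v_0,\dots,v_r)$ be elementary with adjacent ends and $\ell<r\le3\ell/2$. Consider the disjoint sets

$$I=\{v_1,\dots,v_g\},\quad J=\{v_{\lfloor r/2\rfloor-g+1},\dots,v_{\lfloor r/2\rfloor+g}\},\quad K=\{v_{r-g},\dots,v_{r-1}\}.$$

Fewer than $g$ nodes of $J$ lack a neighbour in $I$, and fewer than $g$ lack one in $K$. Hence some $j\in J$ has neighbours $i\in I$ and $k\in K$. The subpaths from $i$ to $j$ and from $j$ to $k$ have length at most $r/2+g\le\ell$, so they are built. The two end pieces were built in (a). The operations $\langle v_0ij\rangle$ and $\langle jkv_r\rangle$, followed by $\langle v_0jv_r\rangle$, now build the path, and all three belong to $R$. This proves the claim.

Since $(3/2)^{2\lambda}\ge n$, stage (b) builds every elementary path with adjacent ends.

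(c) Perform all operations in each of two rounds. For an elementary path of length greater than $4g$, an edge of $G$ joins the sets $I$ and $K$ defined as above. This edge divides the path into three built pieces, which the two rounds unite. ■

5.3. *The trade-off.* By Theorem 10 there is an absolute constant $C_0\ge1$ such that a block $B$ can be treated as in §5.1 in at most $C_0\log n$ rounds, with $\sigma_B$ valid and of complexity $O(|B|^3)$. Given $d$ with $C_0\log n\le d\le n$, take $b=\lfloor d/(C_0\log n)\rfloor$ nearly equal blocks. The block algorithm is valid by Theorem 9, has depth at most $d$, and has excess $O(b(n/b)^3)$. Hence we have

*Theorem 11. For $C_0\log n\le d\le n$, there is a valid algorithm on $n$ nodes of depth $d$ and excess $O(n^3(\log n/d)^2)$.*

Theorems 6 and 11 give (1.1). Since $X(n,d)$ does not increase with $d$, they also give

*Theorem 12. Let $d=d(n)\ge\log(n-1)$. Then $X(n,d)=o(n^3)$ if and only if $d/\log n\to\infty$, and $X(n,d)\le n^{3-\Omega(1)}$ if and only if $d\ge n^{\Omega(1)}$.*

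*Remark 2.* The constant $H$ comes from a Ramsey theorem, so our $\varepsilon$ is very small and our $C$ very large. We have not decided whether every optimal algorithm has depth $\Omega(n)$, nor whether 2 is the true exponent in (1.1).
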